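# One Induction for the Greedy Auction in Crowdsourcing with Copiers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jiang, Niu, Xu, Yang and Xu state that their mechanism $IMC^2$ is computationally efficient, individually rational, truthful and $2\varepsilon H_\Omega$-approximate. We obtain the last three properties from one short induction that deletes the first winner. The induction uses no linear program and no characterization of truthful mechanisms, and it never changes a bid. We assume that no worker is indispensable, which the payment rule requires, and that ties are broken in a fixed order. When $\Omega$ counts the total requirement in a common unit of accuracy, as in the original analysis, we prove the ratio $H_\Omega$. This gives the stated ratio for every $\varepsilon\ge 1/2$, and we show that the stated ratio is false for every positive $\varepsilon<1/2$. For real accuracies with no common unit, we prove the ratio $H_\Omega+d$, where $d$ is the largest number of tasks in a bid.

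*Keywords—crowdsourcing; reverse auction; truthfulness; greedy covering; approximation ratio*

## I. INTRODUCTION

A crowdsourcing platform buys answers from workers whose reliability and costs it does not know, and some of those workers copy from others. The mechanism $IMC^2$ of Jiang *et al.* [1] handles this in two stages. It first estimates the accuracy of every worker. It then runs a greedy reverse auction that buys enough accuracy for every task.

The main theorem of [1] (Theorem 3 there) asserts four properties of this mechanism. Efficiency is an operation count, and each of the other three has its own argument. Individual rationality comes from aligning two runs of the auction. Truthfulness comes from Myerson's characterization, which calls for proofs of monotonicity and of critical payments. The approximation ratio comes from a long dual-fitting calculation.

The shortest alternative that we know from the literature replaces dual fitting by the classical averaging argument for greedy covering [5]. It leaves the incentive arguments in place. We observe that the inequality behind the averaging argument also settles the incentives, once the payment formula is evaluated for losers as well as winners. Table 1 compares the three routes.

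TABLE 1: WHAT EACH PROOF NEEDS

| Property | Proof in [1] | Standard tools [5]–[9] | This paper |
|---|---|---|---|
| Individual rationality | Two runs aligned round by round | Consequence of critical payments | Lemma 2(i) |
| Truthfulness | Characterization, monotonicity, critical payments | The same three steps | Lemma 2(i) again |
| Approximation | Dual program, fitted solution, two feasibility cases | Separate averaging argument | Lemma 2(ii), averaging in the same induction |

Throughout, no worker is indispensable and ties follow a fixed order. Our contributions are these:

- We give a self-contained proof of the theorem for the unchanged mechanism. When accuracies and requirements have a common unit, the ratio is $H_\Omega$, which is at most $2\varepsilon H_\Omega$ for $\varepsilon\ge1/2$.
- We show that the restriction $\varepsilon\ge 1/2$, which [1] omits, cannot be relaxed. The constant $\varepsilon$ scales with the currency of the bids, while the true ratio does not.
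- We treat real accuracies with no common unit. The ratio is then at most $H_\Omega+d$, and an additive term of order $d$ is necessary.

Sections II–IV recall the model and the two stages. Section V contains the proof. Section VI removes the common unit, and Section VII gives worst-case instances. Section VIII credits earlier work, and Section IX concludes.

## II. SYSTEM MODEL

### A. Reverse Auction Model

There are workers $W=\{1,\dots,n\}$ and tasks $T=\{t_1,\dots,t_m\}$. Task $t_j$ has an accuracy requirement $\Theta^j\ge0$. Worker $i$ submits a task set $T_i$, answers to those tasks, and a bid $b_i\ge0$. Its private cost is $c_i\ge0$. As in [1], only the bid is strategic.

From the answers, the platform computes accuracies $A_i^j\ge 0$. A worker contributes only to its own tasks, so we set $A_i^j=0$ for $t_j\notin T_i$. A set $O\subseteq W$ is a *cover* if
$$\sum_{i\in O}A_i^j\ge\Theta^j\qquad\text{for all } j .$$
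Write $b(O)=\sum_{i\in O}b_i$, and let $OPT$ be the least value of $b(O)$ over all covers. Under truthful bidding this is the optimal social cost.

The platform selects a cover $S$ of winners. A winner $i$ who is paid $p_i$ has utility $p_i-c_i$, and a loser has utility $0$.

An instance is *admissible* if $W$ and every $W\setminus\{i\}$ are covers. These are exactly the instances on which the auction of [1] is defined: an indispensable worker must win, and the loop that computes its payment cannot finish.

### B. Desirable Properties

- **Computational efficiency:** the mechanism uses polynomially many arithmetic operations and comparisons. This is the cost model of [1].
- **Individual rationality:** bidding $c_i$ gives worker $i$ nonnegative utility.
- **Truthfulness:** bidding $c_i$ maximizes the utility of worker $i$, whatever the other bids are.
- **$\gamma$-approximation:** $b(S)\le\gamma\cdot OPT$.

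The ratio in [1] is expressed through
$$\Omega=\frac1{\Delta v}\sum_j\Theta^j,\qquad H_\Omega=1+\frac12+\dots+\frac1\Omega,\qquad \varepsilon=\max_{i,j}A_i^j\,|T_i|\,b_i ,$$
with $H_0=0$. In [1], $\Delta v$ is called the minimum accuracy and is used as a unit: requirements are covered unit by unit, and $\Omega$ is treated as an integer. Accordingly, we call $\Delta v>0$ a *unit* if all $A_i^j$ and $\Theta^j$ are integer multiples of it. Every rational instance has a unit. Section VI covers the other possible reading, in which $\Delta v$ is merely the smallest positive accuracy.

## III. TRUTH DISCOVERY

The first stage, *DATE*, starts from a majority vote and a common initial accuracy in $(0,1)$. Task $t_j$ has $num^j+1$ possible answers, and we put $q=\max_j(num^j+1)$. Let $W^j$ be the set of workers who answer $t_j$, and $W_v^j$ the set of those who answer $v$. For an iteration limit $\varphi\ge1$, the following steps are repeated at most $\varphi+1$ times.

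1. For each ordered pair of workers, Bayes' rule gives the probability $P(i\to i')$ that $i$ copies from $i'$. The likelihood ratio has one factor per shared task. Each factor is a fixed rational expression in the two accuracies, $num^j$, and a copying rate $r$.
2. Each set $W_v^j$ is ordered. The first worker is found by scanning all pairs. Each later worker is the one most likely to copy from a worker already placed. Worker $i$ receives the weight $\prod_{i'}(1-rP(i\to i'))$, taken over its predecessors $i'$.
3. Each submitted answer $v$ to $t_j$ receives a probability proportional to
$$\prod_{i\in W_v^j}A_i^j\prod_{i\in W^j\setminus W_v^j}\frac{1-A_i^j}{num^j}.\tag{1}$$
The new $A_i^j$ is the average probability of the answers of $i$ to $t_j$. The estimated truth is the answer $v$ that maximizes the sum of accuracy times weight over $W_v^j$.

No step reads the bids.

## IV. REVERSE AUCTION DESIGN

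We restate Algorithm 2 of [1]. Given the current requirements $\Theta$, the *effective accuracy* of worker $i$ is
$$g_i=\sum_j\min\{\Theta^j,A_i^j\}.$$

**Winner selection.** If $\Theta=0$, stop. Otherwise select the worker $w$ that minimizes $b_i/g_i$ among those with $g_i>0$, with ties going to the smallest index. Call $\rho=b_w/g_w$ the *rate* of this round. Continue with the *residual instance*
$$W'=W\setminus\{w\},\qquad \Theta'^j=\Theta^j-\min\{\Theta^j,A_w^j\}.$$

**Payment determination.** Run winner selection on $W\setminus\{i\}$ from the original requirements. In each round, multiply the rate by the value of $g_i$ at the start of that round. The *price* $\pi_i$ is the largest of these products, or $0$ if there are no rounds. A winner $i$ is paid $p_i=\pi_i$.

The mechanism computes prices only for winners. Our proof uses them for all workers.

The definition of $\Theta'$ shows that
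$$\text{if } O \text{ covers } \Theta, \text{ then } O\setminus\{w\}\text{ covers }\Theta'.\tag{2}$$
A cover of a nonzero requirement contains a worker with $g_i>0$. Hence, on an admissible instance, each of the runs above finishes within $n$ rounds and returns a cover. By (2), the residual instance of an admissible instance is again admissible.

## V. MECHANISM ANALYSIS

**Lemma 1.** *On an admissible instance, $IMC^2$ uses $O(\varphi n^2mq+n^3m)$ operations.*

*Proof:* One iteration of *DATE* spends $O(n^2)$ operations per task and answer. For Step 2, store with each unplaced worker its largest probability of copying from a placed worker, and update these values after each placement. The auction makes at most $n+1$ runs of at most $n$ rounds, and a round costs $O(nm)$. ∎

**Lemma 2.** *On every admissible instance:*

(i) *$b_i\le\pi_i$ for each winner $i$, and $b_i\ge\pi_i$ for each loser $i$;*

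(ii) *if $\Delta v$ is a unit, then $b(S)\le H_\Omega\, b(O)$ for each cover $O$.*

*Proof:* We use induction on $|W|$. If $\Theta=0$, which includes the case $W=\varnothing$, then nobody wins and all prices are $0$, so both claims hold. Otherwise let $w$ be the first winner and $\rho$ the first rate. Then
$$\rho g_i\le b_i\quad\text{for all } i\in W,\qquad \rho g_w=b_w.\tag{3}$$
Primes refer to the residual instance, for which the lemma holds by induction. In particular, $S=S'\cup\{w\}$.

(i) Deleting $w$ cannot lower the first rate, so $\pi_w\ge\rho g_w=b_w$. Deleting any other worker $i$ leaves $w$ as the first choice, so
$$\pi_i=\max\{\rho g_i,\ \pi_i'\}.\tag{4}$$
If $i\in S'$, the second term is at least $b_i$. If $i\notin S'$, both terms are at most $b_i$.

(ii) For each task we have $\Theta^j\le\sum_{i\in O}\min\{\Theta^j,A_i^j\}$, because either some term equals $\Theta^j$ or every term equals $A_i^j$. Summing over the tasks and applying (3) gives $\rho\,\Omega\,\Delta v\le b(O)$. Since $g_w=(\Omega-\Omega')\Delta v$,
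$$b_w\le\frac{\Omega-\Omega'}{\Omega}\,b(O).\tag{5}$$
The fraction is at most $H_\Omega-H_{\Omega'}$, which is a sum of $\Omega-\Omega'$ terms, each at least $1/\Omega$. By (2) and induction, $b(S')\le H_{\Omega'}\,b(O)$. Adding the two bounds proves (ii). ∎

**Theorem 1.** *On admissible instances, with ties broken in a fixed order, $IMC^2$ is computationally efficient, individually rational and truthful. If $\Delta v$ is a unit, it is $H_\Omega$-approximate, and hence $2\varepsilon H_\Omega$-approximate whenever $\varepsilon\ge1/2$.*

*Proof:* Lemma 1 gives efficiency, and Lemma 2(ii) gives the ratio. The price $\pi_i$ is computed without reading $b_i$. With the other bids fixed, every bid of worker $i$ therefore yields one of the same two utilities, $\pi_i-c_i$ or $0$. By Lemma 2(i), the bid $b_i=c_i$ yields the larger one. This proves both truthfulness and individual rationality. ∎

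## VI. ANALYSIS FOR GENERAL CASES

In Theorem 1, only the ratio depends on a unit. Now let the data be arbitrary reals, so that $\Omega$ need not be an integer. We use the standard extension of the harmonic numbers,
$$H_x=\sum_{k\ge1}\Big(\frac1k-\frac1{k+x}\Big),\qquad x\ge0.$$
This function is increasing and concave, and $H_x-H_{x-1}=1/x$ for $x\ge1$. Comparing its slopes over $[x-y,x]$ and $[x-1,x]$ gives
$$H_x-H_{x-y}\ge y/x\qquad(1\le y\le x).\tag{6}$$

**Theorem 2.** *Consider an admissible instance in which every positive $A_i^j$ is at least $\Delta v>0$, and let $d=\max_i|T_i|$. Then $b(S)\le(H_\Omega+d)\,OPT$. In particular, $b(S)\le2\varepsilon H_\Omega\, OPT$ if $\Omega\ge1$ and $2\varepsilon\ge d+1$.*

*Proof:* Let $d_i$ be the number of tasks in $T_i$ with positive requirement. We show by the induction of Lemma 2 that every cover $O$ satisfies
$$b(S)\le\sum_{i\in O}(H_\Omega+d_i)\,b_i .$$
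This is clear for $\Theta=0$. Otherwise, by (2) and induction, it suffices to prove
$$b_w\le(H_\Omega-H_{\Omega'})\,b(O)+\sum_{i\in O}(d_i-d_i')\,b_i.\tag{7}$$
Both terms on the right are nonnegative.

Suppose $g_w\ge\Delta v$, so that $\Omega-\Omega'\ge1$. Inequality (5) was derived without integrality. Together with (6), it bounds $b_w$ by the first term of (7).

Suppose $g_w<\Delta v$. Let $J$ be the set of tasks with $\Theta^j>0$ and $A_w^j>0$. Each $t_j\in J$ has $\Theta^j<\Delta v\le A_w^j$, so $w$ completes it. Since $O$ is a cover, some $i\in O$ has $A_i^j>0$. For this worker, $t_j\in T_i$ and $A_i^j\ge\Delta v>\Theta^j$, so (3) gives $\rho\Theta^j\le\rho g_i\le b_i$. Therefore
$$b_w=\sum_{t_j\in J}\rho\,\Theta^j\le\sum_{i\in O}|J\cap T_i|\,b_i=\sum_{i\in O}(d_i-d_i')\,b_i ,$$
and (7) holds again.

Finally, $H_\Omega+d\le(d+1)H_\Omega$ when $\Omega\ge1$. ∎

## VII. WORST-CASE PERFORMANCE EVALUATION

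We adapt the classical tight example for greedy set cover [5] so that its accuracies are actual outputs of *DATE*.

### A. Instance Setup

Take $m$ tasks with $0<\Theta^j\le1/2$. Put $R_k=\Theta^1+\dots+\Theta^k$ and fix $\beta>0$. Worker $k\le m$ answers only $t_k$ and bids $\beta\Theta^k/R_k$. Worker $m+1$ answers every task, disagrees with worker $k$ on $t_k$, and bids $\beta$. All bids equal the true costs.

Each task has two workers, who disagree and start with equal accuracies. By (1), every iteration of *DATE* gives both of them accuracy $1/2$. Thus the instance is admissible. Moreover $\varepsilon=m\beta/2$, which takes every positive value as $\beta$ varies.

Every cover contains worker $1$ or worker $m+1$. Both bid $\beta$, and worker $m+1$ alone is a cover, so $OPT=\beta$.

When exactly $t_1,\dots,t_k$ remain uncovered, worker $l\le k$ has $b_l/g_l=\beta/R_l$, and worker $m+1$ has $b_{m+1}/g_{m+1}=\beta/R_k$. The auction therefore selects the workers $m,m-1,\dots,1$, and
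$$\frac{b(S)}{OPT}=\sum_{k=1}^m\frac{\Theta^k}{R_k}.\tag{8}$$

### B. Evaluation of the Bounds

*With a unit.* Set every $\Theta^j=1/2$. Then $\Delta v=1/2$ is both a unit and the smallest positive accuracy. We have $\Omega=m$, and (8) equals $H_\Omega$.

So for every integer $\Omega\ge1$ and every $\varepsilon>0$, the worst ratio over instances with a unit and these parameters is exactly $H_\Omega$. The guarantee $2\varepsilon H_\Omega$ holds on this class if and only if $\varepsilon\ge1/2$. Theorem 1 thus proves it for all values of $(\varepsilon,\Omega)$ for which it is true.

*Without a unit.* Take $\Theta^j$ proportional to $M^j$, with sum $1/2$, and let $\Delta v=1/2$ be the smallest positive accuracy. Then $\Omega=1$ and $d=m$, and (8) tends to $d$ as $M\to\infty$.

Hence the additive term in Theorem 2 cannot be reduced below $d-1$. Under this reading, the guarantee $2\varepsilon H_\Omega$ can fail whenever $2\varepsilon<d$. Our results do not decide it for $d\le2\varepsilon<d+1$.

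## VIII. RELATED WORK

### A. Greedy Covering

Chvátal [2] proved the harmonic bound for weighted set cover. Dobson [3] extended it to covering programs with integer data, and Wolsey [4] to submodular cover. Their results already imply the ratio $H_\Omega$ for the selection rule, so we claim no new ratio in the presence of a unit. Lemma 2(ii) is the textbook averaging argument [5, Ch. 2] in inductive form. Dobson also analyzes a second heuristic for real data whose nonzero entries are bounded below, which is the closest precedent for Theorem 2. Eßmann *et al.* [13] use a loop invariant to avoid ordering the elements in the analysis of greedy set cover.

### B. Truthful Greedy Auctions

The mechanism studied here and its running-time bound are due to Jiang *et al.* [1]. Jin *et al.* [12] give a closely related quality-aware auction. Proofs of truthfulness through monotonicity and critical payments go back to Myerson [6] and, for greedy auctions, to Lehmann *et al.* [7]. Payments defined as a maximum over a run without the bidder appear in Singer [11] and Yang *et al.* [8]. Deng *et al.* [9] treat a general class of such procurement auctions by comparing runs at different bids and applying Myerson's lemma.

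The last step of Theorem 1 is the elementary direction of the taxation principle [10]. Recursion (4) is a one-step form of the familiar observation, also used in [1] and [9], that the runs with and without a worker agree until that worker is selected. Our contribution is to apply (4) to winners and losers at a single bid profile, so that inequality (3) carries both the incentives and the cost through one induction.

## IX. CONCLUSION

On admissible instances with a fixed tie order, deleting the first winner proves that $IMC^2$ is individually rational and truthful. With a unit of accuracy, the same induction gives the exact worst-case ratio $H_\Omega$, so the ratio $2\varepsilon H_\Omega$ of [1] is valid precisely for $\varepsilon\ge1/2$. Without a unit, one more case gives the ratio $H_\Omega+d$.
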